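# Game Relations and Metrics without Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of the quantitative μ-calculus gives each state of a finite stochastic game a value in $[0,1]$. Two states are *equivalent* if no formula separates them, and their *distance* is the supremum of the differences that formulas achieve. De Alfaro, Majumdar, Raman and Stoelinga identified this equivalence with game bisimulation and proved it decidable. Their calculus contains *shifts*, which add or subtract a constant. Earlier versions of the calculus do not.

We prove that without shifts, equivalence of states is undecidable, already on finite Markov chains with rational observations. If the constants other than 0 and 1 are dropped as well, it is undecidable on Markov chains with Boolean observations. In the remaining case, with constants and Boolean observations, the equivalence is still game bisimulation, but the metric is lost. The distance can be arbitrarily close to 0 while the game metric is arbitrarily close to 1, and comparing it with a rational threshold is undecidable on Markov decision processes.

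## 1. Introduction

In a concurrent game, two players repeatedly choose moves, and each pair of moves determines a probability distribution over the next state. Markov decision processes (MDPs) and Markov chains are the cases in which one player, or neither, has a choice. The probabilities of winning for reachability, safety and ω-regular goals can be written in the *quantitative μ-calculus* [5, 12], whose operators are minimum, maximum, one-step expectation and fixpoints. To replace one state by another in a verification task, one needs to know whether the formulas of this calculus can tell them apart, and by how much.

De Alfaro, Majumdar, Raman and Stoelinga [6] answered both questions for a calculus $q\mu$. The supremum of the differences in value is their *a priori* game metric, its kernel is *game bisimulation*, and both can be analysed in the theory of the reals. The kernel is computable in polynomial time on turn-based games [2], and so is the metric on labelled Markov chains [3].

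Besides the operators above, $q\mu$ has the truncated shifts $\varphi\oplus c$ and $\varphi\ominus c$. Shifts are not needed to express ω-regular goals. They come from the logics for Markov processes [7], and they or stronger arithmetic connectives recur in later characterization theorems [13]. The authors of [6] remark, without proof, that their results require them. This leaves open the possibility that the calculus without shifts has a similar theory, with some coarser bisimulation and some smaller metric.

We show that it has no decidable theory of this kind. Call a formula *shift-free* if it contains no shifts, and *plain* if moreover its only constants are 0 and 1. With Boolean observations, the plain formulas form the calculus of [5], with the observable sets as atoms. Our results are the last three rows of the following table. All the undecidable problems in it are $\Pi^0_1$-complete.

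| Formulas | Observations | Are $s,t$ equivalent? | Is their distance at most $\gamma$? |
|---|---|---|---|
| all of $q\mu$ | rational | decidable [6] | decidable [2, 6] |
| shift-free | Boolean | same as game bisimulation | undecidable on MDPs |
| shift-free | rational | undecidable on Markov chains | undecidable on Markov chains |
| plain | Boolean | undecidable on Markov chains | undecidable on Markov chains |

The equivalence in the last row lies between probabilistic bisimilarity and trace equivalence, both of which are decidable in polynomial time. The equivalence in the third row stays undecidable if any fixed finite set of rational shifts is allowed.

The closest earlier result that we know is due to Kiefer [9], who proved the threshold problem undecidable for the total variation distance of labelled Markov chains. We borrow his device of comparing a chain that runs a probabilistic automaton with a reference chain that does not. The kernel of his distance, however, is trace equivalence, which is decidable. Trace refinement is undecidable for MDPs [8], where a strategy supplies the input word of the automaton. A quantitative modal logic whose equivalence is coarser than bisimilarity was studied in [10]. We know of no earlier undecidability result for the equivalences considered here.

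Our starting point is that a shift lets a formula move a subformula to any height. Only differences between values then matter, and one number for each pair of states records them. Without shifts, the value that a formula can reach at one state is a *function* of its value at another. We arrange for this function to read the digits of its argument as the input word of a probabilistic automaton. This gives the results on distances. We then build states that differ in two respects, each visible only in a certain range of values. A formula can detect a correlation between the two only if the ranges overlap, and they overlap exactly when a given distance exceeds a given threshold.

## 2. Games and Calculi

We write $\sqcap$ and $\sqcup$ for minimum and maximum, applied pointwise to functions. A number also denotes the corresponding constant function. Vectors carry the maximum norm.

### 2.1. Game Structures

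A *game structure* [6] has a finite set $S$ of states and finitely many *observation variables*. Each variable $o$ denotes a *valuation*, that is, a function $S\to[0,1]$. The valuations $o$ and $1-o$ are the *literals*. At a state $s$, each player has a finite nonempty set of moves, and moves $a_1,a_2$ determine a distribution $\delta(s,a_1,a_2)$ on $S$. In decision problems all these data are rational.

For $k\in\mathbb R^S$, let $\mathrm{Pre}_i(k)(s)$ be the largest expectation of $k$ after one step that player $i$ can guarantee from $s$ with a mixed move. These operators are monotone and satisfy
$$\mathrm{Pre}_i(c+\varepsilon k)=c+\varepsilon\,\mathrm{Pre}_i(k)\qquad(c\in\mathbb R,\ \varepsilon\ge0).\tag{2.1}$$
Hence they are nonexpansive. The minimax theorem gives $\mathrm{Pre}_1(1-k)=1-\mathrm{Pre}_2(k)$.

In an *MDP*, player 2 has a single move at each state. Then $\mathrm{Pre}_1$ maximizes and $\mathrm{Pre}_2$ minimizes over the moves of player 1. In a *Markov chain*, both players have a single move. We then write $P$ for the linear operator $\mathrm{Pre}_1=\mathrm{Pre}_2$, and we describe $\delta(s)$ in the form $s\to\frac12t+\frac12t'$.

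A structure is *Boolean* if its variables take only the values 0 and 1. A *sink* is a state that always leads to itself. A state $s$ is *marked* if its indicator $\mathbf 1_s$ is an observation variable. In our constructions, a variable is 0 wherever no value is specified.

### 2.2. Three Calculi

The formulas of $q\mu$ are given by
$$\varphi::=c\mid o\mid Z\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\varphi\oplus c\mid\varphi\ominus c\mid \mathrm{pre}_i(\varphi)\mid\mu Z.\varphi\mid\nu Z.\varphi ,$$
where $c\in[0,1]$, $i\in\{1,2\}$, and bound variables occur under an even number of negations. The connectives $\neg,\vee,\wedge,\mathrm{pre}_i$ denote $k\mapsto1-k$, $\sqcup$, $\sqcap$ and $\mathrm{Pre}_i$. The shifts denote $k\mapsto(k+c)\sqcap1$ and $k\mapsto(k-c)\sqcup0$. The binders denote least and greatest fixpoints. A closed formula $\varphi$ thus has a value $[\![\varphi]\!]$, which is a valuation. Put
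$$d(s,t)=\sup_\varphi\,\bigl|[\![\varphi]\!](s)-[\![\varphi]\!](t)\bigr| .$$
It is proved in [6] that $d$ is the game bisimulation metric, and that its kernel $\simeq_g$, game bisimulation, is decidable.

Restricting the supremum to shift-free formulas gives $d_{\rm sf}$, and restricting it to plain formulas gives $d_{\rm pl}$. Thus $d_{\rm pl}\le d_{\rm sf}\le d$. For $\star\in\{\rm sf,pl\}$, we write $s\approx_\star t$ if $d_\star(s,t)=0$. We write $D_\star$ for the set of values of the closed, fixpoint-free formulas of the corresponding calculus. This set is closed under $k\mapsto1-k$.

**Lemma 2.1.**
1. *$D_\star$ is the least set that contains the literals and the constants of the calculus and is closed under $\sqcap,\sqcup,\mathrm{Pre}_1,\mathrm{Pre}_2$.*
2. *In each of the three calculi, the value of a closed formula is a limit of values of fixpoint-free formulas. Hence $d_\star(s,t)=\sup_{k\in D_\star}(k(s)-k(t))$.*
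3. *For rational $\gamma$, the condition $d_\star(s,t)\le\gamma$ is in $\Pi^0_1$.*

*Proof.* In a fixpoint-free formula, negations can be pushed down to the observation variables, exchanging $\vee$ with $\wedge$, $\oplus$ with $\ominus$, and $\mathrm{pre}_1$ with $\mathrm{pre}_2$. This gives (1).

For (2), let $\overline D$ be the topological closure of the set of values of fixpoint-free formulas. We claim that the value of any formula is nonexpansive in its free variables, and lies in $\overline D$ when they do. In the induction on the formula, only fixpoints need comment. The body is monotone and continuous in the bound variable, so the fixpoint is the limit of the iterates from 0 or from 1. Each iterate has both properties, and both pass to the limit.

By (2) and continuity in the constants, $d_\star(s,t)>\gamma$ holds exactly when some fixpoint-free formula with rational constants witnesses it. Such formulas can be evaluated exactly by linear programming, which gives (3). ∎

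The *generators* of $D_\star$ are the constants of the calculus, the literals, and the valuations $\mathrm{Pre}_i(k)$ with $k\in D_\star$. Every element of $D_\star$ is built from generators by $\sqcap$ and $\sqcup$. A sublattice of a finite product is determined by its projections on pairs of coordinates [1], which suggests invariants of the following form. A *monotone condition* on $k$ is an inequality
$$f(k(s))\le g(k(t)),$$
where $s,t$ are states and $f,g$ are nondecreasing. An equation of this form counts as two such conditions.

**Lemma 2.2.** *Monotone conditions are preserved by $\sqcap$ and $\sqcup$. A family of them therefore holds throughout $D_\star$ if it holds for all generators. It also suffices that it hold for the constants and literals and be preserved by $\mathrm{Pre}_1$ and $\mathrm{Pre}_2$.*

*Proof.* Nondecreasing functions commute with $\sqcap$ and $\sqcup$. Now use Lemma 2.1(1). ∎

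Two further observations will be used repeatedly.

- *Splicing.* If $s$ is marked and $k,k'\in D_\star$, then $D_\star$ contains $(k'\sqcap\mathbf 1_s)\sqcup(k\sqcap(1-\mathbf 1_s))$, which equals $k'$ at $s$ and $k$ elsewhere.
- *Extension.* Suppose we add states and variables, keeping the transitions of the old states and making the new variables vanish there. Then the set of restrictions of $D_\star$ to the old states does not change.

### 2.3. Reward Automata

We reduce from the emptiness problem for probabilistic automata. The input consists of two rational stochastic matrices $N_0,N_1$, an initial state and an accepting state. The question is whether every word in $\{0,1\}^*$ is accepted with probability at most $\frac12$. Non-halting of two-counter machines reduces to this problem, so it is $\Pi_1^0$-hard (Condon and Lipton [4]; see [14, Theorem 1 and Section 4]).

A *reward automaton* $A$ has a finite set $Q$ of states, an initial state $q_0$, rational stochastic matrices $M_0,M_1$, and a column vector $\eta\in\{-1,0,1\}^Q$. For $w=w_1w_2\cdots\in\{0,1\}^\omega$, let
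$$R_w=\sum_{n\ge0}16^{-n}M_{w_1}\cdots M_{w_n}\eta ,\qquad \mathrm{val}(A)=\sup_w R_w(q_0).$$
The next lemma is a version of the known undecidability of discounted planning without observation [11].

**Lemma 2.3.** *Deciding whether $\mathrm{val}(A)\le0$ is $\Pi^0_1$-hard.*

*Proof.* Given a probabilistic automaton, add a copy $q'$ of each state $q$, and two absorbing states with rewards $1$ and $-1$. All other rewards are 0. From $q$, letter 0 leads to $q'$. Letter 1 leads to reward $1$ if $q$ is accepting, and to reward $-1$ otherwise. From $q'$, letter $\sigma$ leads to the distribution $N_\sigma(q,\cdot)$.

If $w$ begins with $0\sigma_1\cdots0\sigma_n1$, then $R_w(q_0)$ is a positive multiple of $2p-1$, where $p$ is the acceptance probability of $\sigma_1\cdots\sigma_n$. If $w$ has no prefix of this form, then $R_w(q_0)=0$. ∎

## 3. Metrics

We first show that even on Boolean Markov chains, a small shift-free distance gives no bound on the game metric. The proof adapts the classical product rule for the Hellinger affinity.

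**Theorem 3.1.** *For each $\varepsilon>0$ there is a Boolean Markov chain with states $s,t$ such that $d(s,t)\ge1-\varepsilon$ and $d_{\rm sf}(s,t)\le\varepsilon$.*

*Proof.* Fix $n\ge1$ and $\lambda\in(0,1)$. The states are $(m,\sigma)^\pm$ for $0\le m\le n$ and $\sigma\in\{0,1\}$, and a single variable $o$ has the value $\sigma$. The states with $m=0$ are sinks. The other transitions are
$$(m+1,\sigma)^\pm\to\tfrac{1\pm\lambda}2\,(m,1)^\pm+\tfrac{1\mp\lambda}2\,(m,0)^\pm .$$
Let $s=(n,0)^+$ and $t=(n,0)^-$.

Put $c_m=1-(1-\lambda)^m$, and define $\varphi_0=0$ and
$$\varphi_{m+1}=\mathrm{pre}_1\Bigl(\bigl(o\wedge(\varphi_m\oplus(1-c_m))\bigr)\vee(\neg o\wedge\varphi_m)\Bigr)\ominus\tfrac{(1-\lambda)(1-c_m)}2 .$$
Since $c_{m+1}=\lambda+(1-\lambda)c_m$, induction shows that $\varphi_m$ has value $c_m$ at $(m,\sigma)^+$ and 0 at $(m,\sigma)^-$. So $d(s,t)\ge c_n$.

For the upper bound, let
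$$B(x,y)=\sqrt{xy}+\sqrt{(1-x)(1-y)}=\cos(\arcsin\sqrt x-\arcsin\sqrt y).$$
Each requirement
$$B\bigl(k((m,\sigma)^+),\,k((m,\sigma)^-)\bigr)\ge(1-\lambda^2)^{m/2}$$
is a pair of monotone conditions, and the constants and literals satisfy it. With $p=\frac{1+\lambda}2$ and $p'=\frac{1-\lambda}2$, the Cauchy–Schwarz inequality gives
$$B(px_1+p'x_0,\ p'y_1+py_0)\ge\sqrt{pp'}\,\bigl(B(x_1,y_1)+B(x_0,y_0)\bigr).$$
As $2\sqrt{pp'}=\sqrt{1-\lambda^2}$, the operator $P$ preserves the requirements, so they hold throughout $D_{\rm sf}$. The identity $\sin^2a-\sin^2b=\sin(a+b)\sin(a-b)$ yields $|x-y|\le\sqrt{1-B(x,y)^2}$. Hence $d_{\rm sf}(s,t)\le\lambda\sqrt n$.

Taking $n=N^3$ and $\lambda=N^{-2}$, we get $d(s,t)\ge1-e^{-N}$ and $d_{\rm sf}(s,t)\le N^{-1/2}$. ∎

### 3.1. Metrics for MDPs

In the following MDP, player 1 chooses the letters of a reward automaton and can see its state. A shift-free formula gains nothing from this information, because its value at a reference state $r$ already fixes the whole word.

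**Lemma 3.2.** *From a reward automaton $A$ one can compute a Boolean MDP with states $q_0,r$ such that*
$$d_{\rm sf}(q_0,r)=d_{\rm pl}(q_0,r)=\tfrac14+\tfrac1{64}\mathrm{val}(A).$$

*Proof.* The states are those of $Q$, a state $r$, and marked sinks $e_0,e_1$. Let $a_0=\frac5{16}$, $a_1=\frac{10}{16}$ and $b=(15+\eta)/64$. The state $r$ has the single transition
$$r\to\tfrac1{16}r+a_0e_0+a_1e_1 .$$
At $q\in Q$, move $\sigma\in\{0,1\}$ leads to
$$\tfrac1{16}\sum_{q'}M_\sigma(q,q')\,q'+(a_\sigma+b(q))\,e_\sigma+(a_{1-\sigma}-b(q))\,e_{1-\sigma}.$$
Put $V_w=\sum_{n\ge0}16^{-n}M_{w_1}\cdots M_{w_n}b=\frac14+\frac1{64}R_w$. Then $V_{\sigma w}=b+\frac1{16}M_\sigma V_w$.

*Lower bound.* For $k\in D_{\rm pl}$, let $\Delta(k)$ be the vector $(k(q)-k(r))_{q\in Q}$. Splice $k$ to be 1 at $e_\sigma$ and 0 at $e_{1-\sigma}$, and apply $\mathrm{Pre}_1$. The result $k'$ satisfies $\Delta(k')\ge b+\frac1{16}M_\sigma\Delta(k)$. Starting from $k=0$, we can thus make $\Delta$ at least any given partial sum of $V_w$. So $d_{\rm pl}(q_0,r)\ge V_w(q_0)$ for all $w$.

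*Upper bound.* Let $K$ be the closed convex hull of the vectors $V_w$. Their entries lie within $\frac1{60}$ of $\frac14$, so $K$ has diameter at most $\frac1{30}$. We claim that some $\frac15$-Lipschitz function $E:[0,1]\to K$ satisfies
$$E(a_\sigma+\tfrac y{16})=b+\tfrac1{16}M_\sigma E(y)\qquad(y\in[0,1],\ \sigma\in\{0,1\}).\tag{3.1}$$
Given any $\frac15$-Lipschitz $E:[0,1]\to K$, the right side defines a $\frac15$-Lipschitz function into $K$ on each of $[\frac5{16},\frac6{16}]$ and $[\frac{10}{16},\frac{11}{16}]$. Extend it continuously, affinely between these intervals and by constants outside them. The slope between them is at most $\frac4{30}<\frac15$. This defines a contraction of the complete space of such functions, and its fixpoint proves the claim.

Consider the monotone conditions
$$k(q)\le k(r)+E_q(k(r))\qquad(q\in Q).\tag{3.2}$$
Constants and literals satisfy them, since $E\ge0$. Suppose that $k$ does. Fix $q$ and $\sigma$, and set
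$$y=k(r),\qquad x=\mathrm{Pre}_i(k)(r),\qquad \xi=1-k(e_\sigma)+k(e_{1-\sigma}).$$
Then $|x-(a_\sigma+\frac y{16})|\le\xi$. By (3.2), the expectation of $k$ from $q$ under move $\sigma$ is at most
$$x+b(q)(1-\xi)+\tfrac1{16}(M_\sigma E(y))(q)\;=\;x+E_q(a_\sigma+\tfrac y{16})-b(q)\xi\;\le\;x+E_q(x).$$
The last step uses $b(q)\ge\frac{14}{64}>\frac15$. Since this holds for both moves, $\mathrm{Pre}_1$ and $\mathrm{Pre}_2$ preserve (3.2). Lemma 2.2 now gives $d_{\rm sf}(q_0,r)\le\sup_xE_{q_0}(x)\le\sup_wV_w(q_0)$. ∎

### 3.2. Metrics for Markov Chains

In a Markov chain there is no player to choose a letter. Instead, each state carries a random guess of the next letter. The best formula treats the two guesses differently, and a wrong guess contributes an amount that does not depend on the rest of the word.

**Lemma 3.3.** *From a reward automaton $A$ one can compute a Boolean Markov chain with states $u,v$ such that $d_{\rm pl}(u,v)=\frac23+\frac18\mathrm{val}(A)$.*

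*Proof.* The states are the pairs $(q,\sigma)\in Q\times\{0,1\}$, the states $r,u,v$, and marked sinks $e_0,e_1,\top,\bot$. With $\tau=(4+\eta)/8$, the transitions are
$$
\begin{aligned}
(q,\sigma)&\to\tfrac1{16}\sum_{q',\sigma'}M_\sigma(q,q')\,(q',\sigma')+\tfrac14e_\sigma+\tau(q)\top+\tfrac{1-\eta(q)}8\bot,\\
r&\to\tfrac1{16}r+\tfrac1{16}e_0+\tfrac3{16}e_1+\tfrac{11}{16}\bot,\\
u&\to\tfrac12(q_0,0)+\tfrac12(q_0,1),\qquad v\to r .
\end{aligned}
$$
For $x\in[0,1]$, define
$$F_{q,\sigma}(x)=\sup\{k(q,\sigma):k\in D_{\rm pl},\ k(r)\le x\}.$$
Let $F(x)\in[0,1]^Q$ have entries $\frac12(F_{q,0}(x)+F_{q,1}(x))$, and let $g(x)=F(x)-x$. Note that $F(1)=1$. The set of $k\in D_{\rm pl}$ with $k(r)\le x$ is closed under $\sqcup$, so the suprema for all pairs $(q,\sigma)$ can be approached simultaneously. Since the literals agree at $u$ and $v$, Lemma 2.2 gives
$$d_{\rm pl}(u,v)=\sup_{k\in D_{\rm pl}}\bigl(Pk(u)-Pk(v)\bigr)=\sup_x g(x)(q_0).\tag{3.3}$$

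We next derive a recursion for $F$. Let $F'_{q,\sigma}$ be defined like $F_{q,\sigma}$, using only valuations of the form $Pk$ with $k\in D_{\rm pl}$. Away from the sinks, each constant or literal agrees with $P0$ or $P1$. Hence every generator $k$ satisfies $k(q,\sigma)\le F'_{q,\sigma}(k(r))$, and Lemma 2.2 gives $F_{q,\sigma}=F'_{q,\sigma}$.

A valuation in $D_{\rm pl}$ is 0 or 1 at each sink. By splicing, the set $J$ of sinks where it is 1 can be chosen independently of its other values. Therefore
$$F_{q,\sigma}(x)=\max_{J:\ \delta(r)(J)\le x}\Bigl[\delta(q,\sigma)(J)+\tfrac18\Bigl(M_\sigma F\bigl(1\sqcap16(x-\delta(r)(J))\bigr)\Bigr)(q)\Bigr].$$
For $x<\frac{11}{16}$, the set $J$ cannot contain $\bot$. It is optimal to include $\top$, which costs nothing, and to exclude $e_{1-\sigma}$, which gains nothing. It is also optimal to include $e_\sigma$ whenever $\delta(r)(e_\sigma)\le x$, since this gains $\frac14$ and loses at most $\frac18$. Averaging over $\sigma$ gives the following, where $y$ ranges over $[0,1]$.

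| $x$ | $F(x)$ |
|---|---|
| $x<\frac1{16}$ | at most $\tau+\frac2{16}$ |
| $x=\frac{1+y}{16}$ | $\tau+\frac3{16}+\frac1{16}M_0F(y)$ |
| $\frac2{16}<x<\frac3{16}$ | $\tau+\frac4{16}$ |
| $x=\frac{3+y}{16}$ | $\tau+\frac5{16}+\frac1{16}M_1F(y)$ |
| $\frac4{16}<x<\frac{11}{16}$ | $\tau+\frac6{16}$ |
| $x\ge\frac{11}{16}$ | at most $1$ |

Put $b=\tau+\frac18=(5+\eta)/8$, so that $b\ge\frac12$. The table shows that
$$g\Bigl(\frac{2\sigma+1+y}{16}\Bigr)=b+\tfrac1{16}M_\sigma\, g(y),\tag{3.4}$$
and that $g(x)\le b$ at all other points.

Let $V_w=\sum_{n\ge0}16^{-n}M_{w_1}\cdots M_{w_n}b=\frac23+\frac18R_w$. Starting from any $x$, unfold (3.4) for as long as it applies. If it applies forever, with letters $w$, then $g(x)=V_w$, because $g$ is bounded. Every $w$ arises in this way, from $x=\sum_{n\ge1}(2w_n+1)16^{-n}$. If the unfolding stops, then $g(x)$ is at most a partial sum of some $V_w$, and hence at most $V_w$, because $b\ge0$. The result follows from (3.3). ∎

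This proof uses the fact that plain formulas take only the values 0 and 1 at the sinks. That fails when all constants are available, but three-valued observations can restore its effect.

**Lemma 3.4.** *From a Boolean Markov chain with at least one variable and states $u,v$, one can compute a Markov chain with observations in $\{0,\frac12,1\}$ and states $u^+,v^-$ such that $d_{\rm sf}(u^+,v^-)=\frac12+\frac12d_{\rm pl}(u,v)$.*

*Proof.* Take two disjoint copies $S^-$ and $S^+$ of the chain. For a valuation $k$ on $S$, let $\hat k$ equal $k/2$ on $S^-$ and $(1+k)/2$ on $S^+$. The variables of the new chain are the valuations $\hat\ell$, for all literals $\ell$ of the old one. Below, $D_{\rm pl}$ refers to the old chain and $D_{\rm sf}$ to the new.

The map $k\mapsto\hat k$ commutes with $\sqcap,\sqcup,P$. Also, 0 and 1 are the minimum and maximum of two complementary Boolean literals. So $\hat k\in D_{\rm sf}$ for all $k\in D_{\rm pl}$, which gives the lower bound.

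Conversely, consider the valuations $h$ for which some $k\in D_{\rm pl}$ satisfies $h\ge\hat k$ on $S^-$ and $h\le\hat k$ on $S^+$. They are closed under $\sqcap,\sqcup,P$. They include $\hat\ell$, with $k=\ell$. They include $1-\hat\ell$ and the constants $c\le\frac12$, with $k=0$, and the constants $c\ge\frac12$, with $k=1$. Hence they include all of $D_{\rm sf}$. Each of them satisfies $h(u^+)-h(v^-)\le\frac12+\frac12(k(u)-k(v))$. ∎

**Theorem 3.5.** *Each of the following problems is $\Pi^0_1$-complete:*
1. *whether $d_{\rm pl}(u,v)\le\frac23$, in a Boolean Markov chain;*
2. *whether $d_{\rm sf}(u,v)\le\frac56$, in a Markov chain with observations in $\{0,\frac12,1\}$;*
3. *whether $d_{\rm sf}(u,v)\le\frac14$, in a Boolean MDP.*

*Proof.* Membership is Lemma 2.1(3). For hardness, combine Lemma 2.3 with Lemma 3.3 for (1), with Lemmas 3.3 and 3.4 for (2), and with Lemma 3.2 for (3). ∎

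### 3.3. The Kernel

**Where shifts can be omitted.** With constants and Boolean observations, any fixpoint-free formula can be imitated at a small scale. The next theorem also gives the exact loss for other observations. Let $\beta\in[0,\frac12]$ be the largest distance from a value of an observation variable to the set $\{0,1\}$.

**Theorem 3.6.**
1. *In every game structure, $s\approx_{\rm sf}t$ implies $d(s,t)\le\beta$. In particular, $\approx_{\rm sf}$ equals $\simeq_g$ on Boolean structures.*
2. *For every $\beta\in[0,\frac12]$, this bound is attained in a deterministic MDP.*

*Proof.* Choose $c\in(\frac12,1)$ so that no literal takes a value in $(\frac12,c]$. Let $L$ be the set of $h\in\mathbb R^S$ such that, for each $a\in\mathbb R$, we have $c+\varepsilon(h+a)\in D_{\rm sf}$ for all sufficiently small $\varepsilon>0$. This set contains the constants. It is closed under $\sqcap$, $\sqcup$ and addition of constants, hence under shifts. By (2.1) it is closed under $\mathrm{Pre}_i$.

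For a literal $\ell$, let $\ell^\flat$ be $1-\beta$ where $\ell>\frac12$, and 0 elsewhere. Then $\ell^\flat\in L$, because for small $\varepsilon$,
$$c+\varepsilon(\ell^\flat+a)=\bigl(\ell\sqcap(c+\varepsilon(1-\beta+a))\bigr)\sqcup(c+\varepsilon a).$$
Take a fixpoint-free formula $\varphi$ of $q\mu$ with negations pushed down to the variables. Let $h$ be its value when each literal $\ell$ is replaced by $\ell^\flat$. Then $h\in L$, so $h(s)=h(t)$. From $\ell^\flat\le\ell\le\ell^\flat+\beta$ we get $h\le[\![\varphi]\!]\le h+\beta$, since the remaining operators are monotone and nonexpansive. With Lemma 2.1(2), this proves (1).

For (2), take sinks $e_0,e_1,e_2$ at which two variables $(o_1,o_2)$ have the values $(0,0)$, $(\beta,0)$ and $(\beta,\beta)$. Player 1 can move from $s$ to any of the sinks, and from $t$ to $e_0$ or $e_2$. The formula $\mathrm{pre}_1(o_1\wedge(\neg o_2\ominus(1-\beta)))$ has value $\beta$ at $s$ and 0 at $t$.

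On the other hand, Lemma 2.2 shows that for each $k\in D_{\rm sf}$, the sequence $k(e_i)\sqcap\frac12$ is nondecreasing and the sequence $k(e_i)\sqcup\frac12$ is nonincreasing. So the values $k(e_i)$ are all on one side of $\frac12$, and $k(e_1)$ lies between $k(e_0)$ and $k(e_2)$. All generators therefore agree at $s$ and $t$, and $s\approx_{\rm sf}t$. ∎

**From distances to equivalence.** We now reduce the threshold problem for $d_\star$ to the relation $\approx_\star$. The first step turns a bound on a distance into a bound on the range of values in which two distributions can be told apart. We write $m(k)$ for the expectation of $k$ under a distribution $m$.

**Lemma 3.7.** *Let $\star\in\{\rm sf,pl\}$, let $u,v$ be states of a Markov chain, and let $\gamma\in(0,1)$ be rational. Put $\theta=\frac78+\frac\gamma{16}$. One can compute an extension of the chain, and distributions $m_0,m_1$ on its states, with these properties.*
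1. *If $d_\star(u,v)\le\gamma$, then for each $k\in D_\star$, the numbers $m_0(k)$ and $m_1(k)$ are equal or both lie in $[1-\theta,\theta]$.*
2. *If $d_\star(u,v)>\gamma$, then $\theta<m_0(k)<m_1(k)$ for some $k\in D_\star$.*

*For $\star={\rm pl}$, all new variables are Boolean.*

*Proof.* Add marked sinks $\alpha,\alpha'$ and a marked state $z\to\frac12z+\frac12\alpha$. If $D_\star$ attains the value $x$ at $z$, then by splicing at $\alpha$ and applying $P$ it also attains $x/2$ and $(1+x)/2$. So it attains every dyadic rational in $[0,1]$ there.

Add states $u',v_0,v_1$, with
$$u'\to\tfrac18u+\tfrac38z+\tfrac14\alpha+\tfrac14\alpha',\qquad v_0\to\tfrac18v+\tfrac38z+\tfrac14\alpha+\tfrac14\alpha' .$$
We want some $X\in D_\star$ with $X(u')=X(v_0)=\frac34$ and $X(v_1)=\frac78$.

- For $\star={\rm sf}$, give $v_1$ the transition of $v_0$, and let $X$ be a new variable with these values.
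- For $\star={\rm pl}$, let $v_1\to\frac18v+\frac38z+\frac38\alpha+\frac18\alpha'$ and $X=P(1-\mathbf 1_{\alpha'})$.

In both cases put $m_i=\frac12u'+\frac12v_i$.

Suppose $d_\star(u,v)\le\gamma$. We check that every generator satisfies the monotone conditions
$$k(u')\le k(v_0)+\tfrac\gamma8,\qquad k(v_0)\sqcup\tfrac78=k(v_1)\sqcup\tfrac78 .\tag{3.5}$$
The valuations $X$ and $1-X$ do. All other literals, and all constants, take a single value on $u',v_0,v_1$. A generator $Pk$ satisfies the first condition because $Pk(u')-Pk(v_0)=\frac18(k(u)-k(v))$. For the second, $Pk(v_0)$ and $Pk(v_1)$ can differ only if $\star={\rm pl}$ and $k(\alpha)\ne k(\alpha')$. In that case $k$ vanishes at one of these two sinks, so both values are at most $\frac78$.

Thus (3.5) holds throughout $D_\star$. If $m_0(k)\ne m_1(k)$, then $k(v_0)\neq k(v_1)$. By (3.5), both are at most $\frac78$, and $k(u')\le\frac78+\frac\gamma8$. Hence $m_0(k),m_1(k)\le\theta$. Applying this to $1-k$ completes the proof of (1).

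For (2), choose $k\in D_\star$ with $k(u)-k(v)=\gamma+16\varepsilon$, where $0<\varepsilon<\frac1{16}$. Splice $k$ to be 1 at $\alpha$ and $\alpha'$. Then $Pk(v_0)$ and $Pk(v_1)$ both equal
$$x=\tfrac12+\tfrac18k(v)+\tfrac38k(z).$$
As $k(z)$ ranges over $[0,1]$, this expression covers $[\frac58,\frac78]$. Splicing in a suitable dyadic value at $z$, we may assume $\frac78-\varepsilon<x<\frac78$. The valuation $k'=Pk\sqcup X$ then has the values $x+\frac\gamma8+2\varepsilon$, $x$ and $\frac78$ at $u',v_0,v_1$. So
$$m_1(k')>m_0(k')=x+\tfrac\gamma{16}+\varepsilon>\theta .\qquad∎$$

The second step adds another distinction, whose range of visibility begins at $\theta$.

**Lemma 3.8.** *In the setting of Lemma 3.7, one can compute a further extension with states $s,t$ such that $s\approx_\star t$ if and only if $d_\star(u,v)\le\gamma$. For $\star={\rm pl}$, all new variables are Boolean.*

*Proof.* Add states $y_{ij}$ for $i,j\in\{0,1\}$, whose transitions are given below, and states
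$$s\to\tfrac12y_{00}+\tfrac12y_{11},\qquad t\to\tfrac12y_{01}+\tfrac12y_{10}.$$
Call $h$ *balanced* if $h(y_{00})+h(y_{11})=h(y_{01})+h(y_{10})$. The literals agree at $s$ and $t$. By Lemma 2.2, therefore, $s\approx_\star t$ holds exactly when every $h\in D_\star$ is balanced.

From now on we look at $h$ only on the states $y_{ij}$. The balanced functions form a vector space, which contains all functions independent of $i$ and all functions independent of $j$. Put $Y_0=\theta$ and $Y_1=1$.

*The case $\star={\rm sf}$.* Let $y_{ij}\to m_i$, and add a variable $Y$ with value $Y_j$ at $y_{ij}$.

If $d_\star(u,v)>\gamma$, take $k$ from Lemma 3.7(2). The valuation $Pk\sqcap Y$ has value $\theta$ at $y_{i0}$ and $m_i(k)$ at $y_{i1}$. It is not balanced.

Suppose $d_\star(u,v)\le\gamma$. Cut any $h$ into three layers:
$$h+1=\bigl[h\sqcap(1-\theta)\bigr]+\bigl[(h\sqcup(1-\theta))\sqcap\theta\bigr]+\bigl[h\sqcup\theta\bigr].$$
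We claim that for $h\in D_{\rm sf}$, the outer layers are independent of $i$ and the middle layer is independent of $j$. These are monotone conditions, so it suffices to check the generators. On the states $y_{ij}$, these are the constants, $Y$, $1-Y$, and the functions $m_i(k)$. The first three kinds are independent of $i$ and have a constant middle layer. A function $m_i(k)$ is independent of $j$, and its outer layers are independent of $i$ by Lemma 3.7(1). This proves the claim, so every $h\in D_{\rm sf}$ is balanced.

*The case $\star={\rm pl}$.* Add two new marked sinks $f,f'$, and let
$$y_{ij}\to\tfrac18m_i+\tfrac{Y_j}8f+\tfrac{7-Y_j}8f' .$$

If $d_\star(u,v)>\gamma$, take $k$ from Lemma 3.7(2), spliced to vanish at $f$ and $f'$. Then $Pk\sqcap P\mathbf 1_f$ has value $\frac18(m_i(k)\sqcap Y_j)$ at $y_{ij}$. As before, it is not balanced.

Suppose $d_\star(u,v)\le\gamma$. On the states $y_{ij}$, each constant or literal agrees with $P0$ or $P1$. So we need only consider generators $Pk$, and here $k(f),k(f')\in\{0,1\}$. Call $Pk$ *low* if $k(f')=0$, and *high* otherwise. Low generators are at most $\frac14$. High generators are the complements of low ones, so they are at least $\frac34$.

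Consequently, each $h\in D_{\rm pl}$ agrees on these four states with a lattice combination of low generators only, or of high generators only. In the second case $1-h$ is a combination of low generators. It remains to show that combinations of low generators are balanced.

Let $H=8h$ and $T_j=1-\theta+Y_j$, so that $T_j\ge1$. At $y_{ij}$ we have
$$H+\theta=\bigl[H\sqcap\theta\bigr]+\bigl[(H\sqcup\theta)\sqcap T_j\bigr]+\bigl[(H\sqcup T_j)-T_j\bigr].$$
For a low generator $h=Pk$, write $x_i=m_i(k)$. According as $k(f)$ is 0 or 1, the layers are as follows.

| $H(y_{ij})$ | first layer | second layer | third layer |
|---|---|---|---|
| $x_i$ | $x_i\sqcap\theta$ | $x_i\sqcup\theta$ | $0$ |
| $x_i+Y_j$ | $\theta$ | $(x_i\sqcap(1-\theta))+Y_j$ | $(x_i-1+\theta)\sqcup0$ |

The first and third layers are independent of $j$. The second is independent of $i$, by Lemma 3.7(1). These are monotone conditions, so they pass to all lattice combinations of low generators. All such combinations are therefore balanced. ∎

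**Theorem 3.9.** *Both of the following problems are $\Pi^0_1$-complete, even for a suitable fixed set of observation variables:*
1. *whether $s\approx_{\rm pl}t$, in a finite Boolean Markov chain;*
2. *whether $s\approx_{\rm sf}t$, in a finite Markov chain with rational observations.*

*Proof.* Membership is Lemma 2.1(3) with $\gamma=0$. For hardness, apply Lemma 3.8 to Theorem 3.5(1) with $\gamma=\frac23$, and to Theorem 3.5(2) with $\gamma=\frac56$. The number of variables in these constructions does not depend on the automaton. ∎

## 4. Discussion

The decision procedure of [6] rests on a fixpoint equation in finitely many real unknowns. Theorem 3.9 excludes, for the two equivalences it concerns, any description in the first-order theory of the reals that can be computed from the structure. It also excludes any partition refinement with a computable splitting test. We note three extensions.

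**Finitely many shifts.** One might hope that a few shifts are enough to recover decidability. No finite set of rational shifts is.

**Theorem 4.1.** *Let $C\subset[0,1]$ be a finite set of rationals. Consider the formulas of $q\mu$ with arbitrary constants, but with shifts only by elements of $C$. Equivalence of states with respect to these formulas is $\Pi^0_1$-complete on Markov chains with rational observations.*

*Proof.* Parts (2) and (3) of Lemma 2.1 hold for this calculus, with the same proofs. We reduce from Theorem 3.9(2).

Let $N$ be a common denominator of $C$, and put $\iota(x)=\frac12+(x-\frac12)/N$. Given a chain, replace each observation value $x$ by $\iota(x)$. Let $D_{\rm sf}$ refer to the original chain. The map $\iota$ commutes with $\sqcap$, $\sqcup$, $P$ and complementation. So for each $k\in D_{\rm sf}$, the valuation $\iota(k)$ is the value of a shift-free formula in the new chain, and inequivalent states remain inequivalent.

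Conversely, consider the set
$$\{\iota(k)+j/N:k\in D_{\rm sf},\ j\in\mathbb Z\}.$$
It contains the new literals and all real constants. It is closed under $P$, complementation and addition of multiples of $1/N$. It is closed under $\sqcap$ and $\sqcup$, because elements with different $j$ are comparable. Hence it contains the values of all fixpoint-free formulas with shifts in $C$. If $s\approx_{\rm sf}t$ in the original chain, all its elements agree at $s$ and $t$. ∎

**Deterministic games.** Every lower bound above for Markov chains also holds for deterministic concurrent games played with mixed moves. Let $N$ be a common denominator of the transition probabilities. Each player chooses a residue modulo $N$, and the sum determines the successor, with $N\delta(s)(t)$ residues leading from $s$ to $t$. Either player can make the sum uniform, so $\mathrm{Pre}_1=\mathrm{Pre}_2=P$.

**Simulation.** The asymmetrical relations of [6] are characterized by formulas that use only $\mathrm{pre}_1$ and negate only observation variables. On a Markov chain, the shift-free or plain formulas of this kind already give all of $D_\star$, which is closed under complementation. The preorder they induce is therefore $\approx_\star$ itself, and Theorem 3.9 applies to it.

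## 5. Conclusions

The decidability results of [6] do not extend to the calculus without shifts. Equivalence of states is undecidable on Markov chains for plain formulas with Boolean observations, and for shift-free formulas with rational observations. Constants and Boolean observations together recover game bisimulation, but they do not recover the metric, even approximately.

Two questions remain open. We do not know whether the threshold problem for $d_{\rm sf}$ is decidable on *Boolean* Markov chains. Also, our lower bounds concern exact comparisons, and do not settle whether $d_{\rm sf}$ and $d_{\rm pl}$ can be approximated to any given additive error.

## References

1. K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143, 1975.
2. K. Chatterjee, L. de Alfaro, R. Majumdar and V. Raman. Algorithms for game metrics. *Logical Methods in Computer Science* 6(3:13), 2010.
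3. D. Chen, F. van Breugel and J. Worrell. On the complexity of computing probabilistic bisimilarity. *FoSSaCS*, 2012.
4. A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
5. L. de Alfaro and R. Majumdar. Quantitative solution of omega-regular games. *Journal of Computer and System Sciences* 68, 2004.
6. L. de Alfaro, R. Majumdar, V. Raman and M. Stoelinga. Game refinement relations and metrics. *Logical Methods in Computer Science* 4(3:7), 2008.
7. J. Desharnais, V. Gupta, R. Jagadeesan and P. Panangaden. Metrics for labelled Markov processes. *Theoretical Computer Science* 318, 2004.
8. N. Fijalkow, S. Kiefer and M. Shirmohammadi. Trace refinement in labelled Markov decision processes. *FoSSaCS*, 2016.
9. S. Kiefer. On computing the total variation distance of hidden Markov models. *ICALP*, 2018. arXiv:1804.06170.
10. M. Z. Kwiatkowska and G. J. Norman. A testing equivalence for reactive probabilistic processes. *EXPRESS*, 1998.
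11. O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.
12. A. McIver and C. Morgan. Results on the quantitative μ-calculus qMμ. *ACM Transactions on Computational Logic* 8(1), 2007.
13. M. Mio. Upper-expectation bisimilarity and Łukasiewicz μ-calculus. *FoSSaCS*, 2014.
14. G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.
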